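# The online knapsack problem with incremental capacity and removal costs

Claude

*Autonomous unpublished manuscript*

**Abstract** The capacity of a knapsack grows by $k$ units in each of $T$ periods, and requests of weight at most $k$ arrive online. An accepted request may later be removed for a fee of $f$ times its value. Thielen, Tiedemann and Westphal asked whether a competitive ratio independent of $T$ survives a removal cost. We show that it does, and we determine the optimal ratios up to a factor $1+o(1)$ as $\min\{T,f\}\to\infty$. For deterministic algorithms and sufficiently large $k$, the optimal ratio is $2\min\{T,\log_{27/4}(1+f)\}$. For randomized algorithms against an oblivious adversary and every $k$, it is $Ts^2/2$, where $-\ln(1-s)-s=\ln(1+f)/T$. When removal is forbidden, the known randomized bounds differ by a factor of 3. For large $k$, we reduce this gap to an additive $1/4+O(1/T)$.

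**Keywords** Online optimization · Competitive analysis · Incremental capacity · Removal costs · Lower bounds

## 1 Introduction

A seller of a renewable resource receives the same amount of new supply in every period and must answer offers as they arrive. Thielen et al. (2016) modeled this as the *online knapsack problem with incremental capacity* (OKIC). When no request is larger than the supply of one period, they found two very different regimes. If acceptance is final, the best competitive ratio grows linearly with the time horizon. If accepted requests can be removed for free, it is at most 3. They left open whether a constant ratio is possible when removal has a cost.

We study this question for fees proportional to the value of the removed request. Our aim is to find out how much the option to remove is worth for a given fee and horizon.

**Definition 1** An online algorithm ALG is *$c$-competitive* if $\mathbb E[\mathrm{ALG}(I)]\ge \mathrm{OPT}(I)/c$ for every instance $I$, where $\mathrm{OPT}(I)$ is the offline optimum. The instance does not depend on the random choices of ALG, that is, the adversary is *oblivious*. The *competitive ratio* is the infimum of all such $c$.

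### 1.1 Previous work

For OKIC with weights in $\{1,\dots,k\}$ and no removal, Thielen et al. (2016, Theorem 7) gave a deterministic $(2T-1)$-competitive algorithm. They also showed that it is optimal for large $k$. Their randomized lower and upper bounds are $(T+1)/2$ and $3(T+1)/2$. With free removal, their deterministic bounds are $\sqrt2$ (for $k\ge4$) and $3$.

Proportional fees come from the *buyback problem* of Babaioff et al. (2009) and Constantin et al. (2009), where the capacity is fixed. For a single item, the optimal deterministic ratio is $1+2f+2\sqrt{f(1+f)}$. Ashwinkumar and Kleinberg (2009) found the optimal randomized ratio for matroids, which is $(1+o(1))\ln f$. Ekbatani et al. (2022) obtained optimal fractional algorithms by a primal-dual method, also for matchings.

For knapsack constraints, Babaioff et al. (2009) gave a deterministic algorithm for items bounded away from half the capacity, and Han et al. (2014) treated values equal to weights. With fixed capacity and general items, no deterministic algorithm is competitive, even if removal is free (Iwama and Zhang 2003). We know of no earlier result on removal costs under incremental capacity.

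### 1.2 Our contribution

Throughout, let
$$L=\ln(1+f),\qquad \kappa=\tfrac12\ln\tfrac{27}{4}\approx0.9548,\qquad \psi(s)=-\ln(1-s)-s.$$
Let $s\in[0,1]$ solve $\psi(s)=L/T$, with $s=1$ for $f=\infty$, and put
$$D=\min\{2T,\;L/\kappa\},\qquad H=Ts^2/2 .$$
We prove that $D$ and $H$ are asymptotically the optimal deterministic and randomized ratios, as detailed in Table 1.

**Table 1** Bounds for weights in $\{1,\dots,k\}$. The upper bounds hold for every $k$.

| | Lower bound | Upper bound |
|---|---|---|
| Deterministic | $D-2$ (for $k\ge 2D+2$) | $D+O(1+\sqrt D\ln(2+D))$ |
| Randomized | $H$ (for every $k$) | $H+O(1+H^{2/3})$ |
| Randomized, no removal, $T\ge2$ | $\frac T2+\frac34-\frac1{8T-4}$ (for $k\ge4T-2$) | $\frac T2+1+\frac1{T-1}$ |

The deterministic ratio is thus bounded independently of $T$, and it is logarithmic in $f$, whereas it is linear in $f$ for a single item. For large $k$, removal improves the ratio $2T-1$ by a constant factor when $f=b^T$ with fixed $b<27/4$. It improves it by at most 1 when $b\ge27/4$.

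The quotient $D/H$ measures the value of randomization. It tends to $1/\kappa\approx1.047$ as $L/T\to0$, is about $4.5$ at $1+f=(27/4)^T$, and tends to $4$ as $L/T\to\infty$. The factor $1/\kappa$ is caused by unequal weights: for unit weights, we obtain $(1+o(1))L$ deterministically. Finally, for large $T$ and $k$, we raise the deterministic lower bound for free removal from $\sqrt2$ to any number below the golden ratio.

Section 2 fixes the model. Section 3 proves the main lower bounds, and Sect. 4 gives matching algorithms. Section 5 treats forbidden and free removal, and Sect. 6 lists open questions.

## 2 Problem definition

An online algorithm knows $T,k\in\mathbb N^+$ and $f\in[0,\infty]$. In period $t\in\{1,\dots,T\}$, it sees a finite, possibly empty, set of requests. Request $i$ has a value $v_i>0$, a weight $w_i\in\{1,\dots,k\}$, and *density* $\rho_i=v_i/w_i$. The algorithm may remove earlier requests and then accept new ones. Afterwards, the knapsack must have weight at most $tk$. Rejected and removed requests are lost.

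The profit is the total value ever accepted minus $1+f$ times the total value removed. For $f=\infty$, removal is forbidden. An optimal offline solution never removes a request. We speak of *unit weights* if all $w_i=1$.

All constants in $O(\cdot)$ are absolute. Since $s^2/2\le\psi(s)\le s^2/(2(1-s))$, we have $(1-s)L\le H\le L$ for finite $f$. Distinguishing $s\ge1/2$ from $s<1/2$ gives
$$\min\{T/8,\,L/2\}\le H\le\min\{T/2,\,L\}.\tag{1}$$

## 3 Lower bounds

The lower bounds of Thielen et al. (2016) for irrevocable acceptance use values that grow arbitrarily fast. This makes every finite fee negligible. We keep the shape of their sequences (Theorems 2 and 6 there), but choose values that grow slowly enough for removal to be useless. When the adversary *stops*, all remaining periods are empty.

### 3.1 A lower bound for deterministic algorithms

**Theorem 1** *Let $m\in\{1,\dots,T-1\}$ satisfy $(27/4)^m\le1+f$, and let $k\ge4m+2$. Then every deterministic algorithm has competitive ratio at least $2m$. In particular, the ratio is at least $D-2$ whenever $k\ge2D+2$.*

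*Proof* Put $v_1=V_1=1$. For $2\le t\le m$, put
$$v_t=\frac{2m}{t}V_{t-1},\qquad V_t=V_{t-1}+v_t .$$
All $v_t$ are at least 1, and
$$V_m=\prod_{t=2}^m\frac{2m+t}{t}=\frac1{2m+1}\binom{3m}{m}.$$
Let $v=2mV_m$. Then
$$2v<2\binom{3m}m\le\Big(\frac{27}4\Big)^m\le1+f.\tag{2}$$
The middle inequality holds for $m=1$. Passing from $m$ to $m+1$ multiplies the binomial coefficient by $\frac{3(3m+1)(3m+2)}{(2m+1)(2m+2)}<\frac{27}4$, so it holds for all $m$.

In period $t\le m$, the adversary offers $t$ requests of weight $k$ and value $v_t$. Suppose that ALG has accepted one request in each earlier period and removed none. There are three cases.

- If ALG now removes a request, its profit is at most $V_{t-1}+tv_t-(1+f)\le(2m+1)V_m-2v<0$. The adversary stops.
- If ALG does nothing, its profit is $0$ for $t=1$, and $V_{t-1}=tv_t/(2m)\le\mathrm{OPT}/(2m)$ otherwise. The adversary stops.
- Otherwise, ALG accepts exactly one request, and the sequence continues.

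We may therefore assume that ALG enters period $m+1$ with $m$ requests of weight $k$ and profit $V_m$. The adversary now offers $2m+1$ requests of weight $\lfloor k/2\rfloor+1$ and value $v$, and stops. Since $k\ge4m+2$, these fit together into capacity $(m+1)k$. Hence $\mathrm{OPT}\ge(2m+1)v$.

If ALG removes $j$ requests, it has room for at most $2j+1$ new ones. By (2), its profit is at most $V_m+v=(2m+1)V_m$. The ratio is at least $v/V_m=2m$.

For the last claim, take $m=\min\{T-1,\lfloor L/(2\kappa)\rfloor\}$, so that $D-2\le2m\le D$. The claim is trivial if $m=0$. □

### 3.2 A lower bound for randomized algorithms

**Theorem 2** *For all $T$, $k$ and $f$, every randomized algorithm has competitive ratio at least $H$, even for unit weights.*

*Proof* We may assume $s>0$. Fix $\sigma\in(0,s)$, and put $y=(1-\sigma)T$ and $a=\lfloor y\rfloor+1$. Define increasing values by $v_a=1$ and $v_{t+1}=v_t\,t/y$. Then
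$$\ln v_T\le\int_y^T\ln\frac xy\,dx=T\psi(\sigma)\le L .$$
For $a\le t\le T$, the instance $I_t$ offers $\tau k$ unit-weight requests of value $v_\tau$ in each period $\tau=a,\dots,t$, and nothing else. Its optimum is $tkv_t$.

Regard the knapsack as a set of slots, and place each accepted request in a free slot. Any acceptance into a previously used slot follows a removal from that slot. This removal lowers the profit by at least $1+f\ge v_T$. Counting only the first acceptance in each slot, and ignoring removals, therefore gives an upper bound on the profit.

Let $\alpha_\tau$ be the expected number of first acceptances in period $\tau$. It is the same for all $I_t$ with $t\ge\tau$. If the algorithm is $c$-competitive, then
$$V_t:=\sum_{\tau=a}^t\alpha_\tau v_\tau\ge \frac{tkv_t}{c}\qquad(a\le t\le T).$$
Summation by parts yields
$$Tk\ge\sum_{t=a}^T\alpha_t=\sum_{t=a}^{T-1}\frac{V_t}{v_t}\Big(1-\frac yt\Big)+\frac{V_T}{v_T}\ge\frac kc\sum_{t=a}^T(t-y)\ge\frac kc\cdot\frac{(T-y)^2}2 .$$
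Thus $c\ge T\sigma^2/2$. Let $\sigma\to s$. □

## 4 Competitive algorithms

In this section, we divide all weights by $k$. Weights then lie in $(0,1]$, and the capacity in period $t$ is $t$.

### 4.1 A pricing algorithm

The algorithm keeps a price per unit of weight and raises it when it accepts requests. Such prices, and their use as dual variables, are standard (Zhou et al. 2008; Ekbatani et al. 2022). So is the choice between a density prefix and a single item.

Two features adapt these ideas to incremental capacity. The price decays over time, which pays for capacity that has yet to arrive. Moreover, the choice between prefix and single item ensures that, in early periods, the selected requests fit into the new capacity.

The parameters $\varepsilon$ and $c$ satisfy $0<\varepsilon\le1/20$ and $\varepsilon c\ge4$. Put
$$b_t=\varepsilon(t+c),\qquad x_t=\frac{t+b_t}{c},\qquad\gamma_t=\frac{b_{t-1}}{b_t+1}.$$
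There is an *integral mode* with $\theta=1$ and a *fractional mode* with $\theta=1-\varepsilon$. The latter will be rounded in Sect. 4.3. A request stored with fraction $\xi_i$ has value $\xi_iv_i$ and *load* $\xi_iw_i$.

**Algorithm 1: Pricing algorithm.** Set $p_0=0$. In period $t$:

1. Set $p=\gamma_tp_{t-1}$. Number the new requests so that $\rho_1\ge\rho_2\ge\cdots$.
2. Let the *pivot* $j$ be the largest index with
$$p+(v_1+\dots+v_{j-1})/x_t<\rho_j.\tag{3}$$
If there is none, set $a_t=0$ and $p_t=p$, and end the period.
3. Set $S_t=\{j\}$ if $w_j\ge x_t$, and $S_t=\{1,\dots,j\}$ otherwise.
4. Set $\xi_i=1$ for $i\in S_t$. In the fractional mode, replace $\xi_j$ by the largest number in $(0,1]$ for which $p+\sum_{i\in S_t}\xi_iv_i/x_t\le\rho_j$.
5. Store these fractions. Set $a_t=\sum_{i\in S_t}\xi_iv_i$ and $p_t=p+a_t/x_t$.
6. While the total load exceeds $\theta t$, remove a stored request of least density entirely.

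Inequality (3) also holds with any $i<j$ in place of $j$. It implies $w_1+\dots+w_{j-1}<x_t$, so that
$$w(S_t)\le\max\{1,2x_t\}.\tag{4}$$
If all weights equal $1/k$, then $w(S_t)>1$ even implies $x_t>1$. In the fractional mode, step 4 ensures that the new load is at most $x_t$.

Let $A=\sum_ta_t$ be the total value ever stored.

**Lemma 1** *In both modes, $\mathrm{OPT}\le(c+1)A$.*

*Proof* We first show that the requests of period $t$ with density above $p_t$ have total value at most $a_t$. Without a pivot, there are no such requests. If $w_j\ge x_t$ or $\xi_j<1$, then $p_t\ge\rho_j$, and (3) gives $a_t\ge x_t(\rho_j-p)>v_1+\dots+v_{j-1}$. Otherwise, requests $1,\dots,j$ are stored in full, and the maximality of $j$ shows that all other densities are at most $p_t$.

Let $W_t$ be the weight that OPT accepts in period $t$. We obtain $\mathrm{OPT}\le A+\sum_tp_tW_t$. Define
$$Q_t=\sum_{\tau=1}^t\ \max_{\tau\le\sigma\le t}p_\sigma .$$
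The summands of $Q_T$ are nonincreasing, and $W_1+\dots+W_t\le t$ for all $t$. Summation by parts therefore gives $\sum_tp_tW_t\le Q_T$.

In period $t$, each summand of $Q_{t-1}$ is at least $p$, so it grows by at most $p_t-p$. Hence
$$Q_t+b_tp_t\le Q_{t-1}+(1+b_t)p+(t+b_t)(p_t-p)=Q_{t-1}+b_{t-1}p_{t-1}+ca_t .$$
Summing over $t$ gives $Q_T\le cA$. □

For the rest of this subsection, let $f<\infty$ and $r=2c(1+f)$. Call a period *critical* if it removes a request of density greater than $\rho_j/r$, where $j$ is the pivot of that period.

**Lemma 2** *If no period is critical, then $1+f$ times the removed value is at most $A/c$.*

*Proof* Let $u$ be the new load in period $t$. Removal occurs only if $u>\theta$, and the removed load is then at most $u-\theta+1\le2u$. Its value is at most $2u\rho_j/r\le2a_t/r$. Sum over $t$. □

In a critical period, the knapsack is overfull with requests of density above $\rho_j/r$. Storing them has raised the price, but the price is still below $\rho_j$ at the start of the period. The next lemma turns this into an integral inequality. Put
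$$C=\frac{c}{(1+\varepsilon)^2},\qquad\Gamma=\ln(4c)+\Big(3+\frac1\varepsilon\Big)\ln\frac1\varepsilon,\qquad g(x,u)=-\ln\Big(1-\frac{u}{x+\min\{1,u\}}\Big).$$

**Lemma 3** *If some period is critical, then there are $0<y<z$ and a step function $u\ge0$ on $[y,z)$ with*
$$z>\tfrac12,\qquad y\le5\varepsilon z,\qquad Cz\le T+1+\varepsilon c,\qquad\int_y^zu(x)\,dx\ge\theta(z-y),$$
*such that the following holds.*

*(a) In the integral mode, $u(x)<x+1$, $u(x)\le\max\{1,2x\}$, and $C\int_y^zg(x,u(x))\,dx\le L+\Gamma$. For unit weights, moreover, $z>1$.*

*(b) In the fractional mode, $u(x)<x$ and $-C\int_y^z\ln(1-u(x)/x)\,dx\le L+\Gamma$.*

*Proof* Let $t$ be critical, and write the density of its pivot as $r\mu$. Let $u_\tau$ be the load stored in period $\tau$ from requests of density above $\mu$, and put $t_0=\lfloor\varepsilon t\rfloor$. At some moment of step 6, all stored requests have density above $\mu$ and their load exceeds $\theta t$. Those from periods up to $t_0$ have load at most $\theta t_0$. Therefore
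$$\sum_{\tau=t_0+1}^tu_\tau>\theta(t-t_0).\tag{5}$$

We follow the shifted price $q_\tau=p_\tau+\varepsilon\mu$. Put
$$X_\tau=(1+\varepsilon)x_\tau=\tau/C+\varepsilon(1+\varepsilon).$$
Fix $\tau\in\{t_0+1,\dots,t\}$. Let $p=\gamma_\tau p_{\tau-1}$ and $q_\tau^-=p+\varepsilon\mu$, so that $q_\tau^-\ge\gamma_\tau q_{\tau-1}$.

Suppose that $u_\tau>0$, and let $i$ be the last request of $S_\tau$ with density above $\mu$. Set $\omega_\tau=w_i$ in the integral mode and $\omega_\tau=0$ in the fractional mode. Then
$$p+u_\tau\rho_i/x_\tau\le\rho_i(1+\omega_\tau/x_\tau).$$
In the integral mode, this follows from (3) for the index $i$. In the fractional mode, the left side is at most $p_\tau\le\rho_i$. Since $\mu<\rho_i$, the number $q_\tau^+=q_\tau^-+u_\tau\rho_i/x_\tau$ satisfies
$$q_\tau^+\le q_\tau\qquad\text{and}\qquad q_\tau^+\le\rho_i(X_\tau+\omega_\tau)/x_\tau.\tag{6}$$
It follows that
$$0<\frac{q_\tau^-}{q_\tau^+}=1-\frac{u_\tau\rho_i}{x_\tau q^+_\tau}\le1-\frac{u_\tau}{X_\tau+\omega_\tau}.\tag{7}$$
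If $u_\tau=0$, set $q^+_\tau=q^-_\tau\le q_\tau$ and $\omega_\tau=0$.

We have $q_{t_0}\ge\varepsilon\mu$. In period $t$, request $i$ is the pivot, so (6) and $x_t\ge\varepsilon$ give $q_t^+\le2r\mu/\varepsilon$. By Bernoulli's inequality,
$$\frac1{\gamma_\tau}=1+\frac{1+1/\varepsilon}{\tau-1+c}\le\Big(\frac{\tau+c}{\tau-1+c}\Big)^{1+1/\varepsilon}.$$
As $t_0+c\ge\varepsilon(t+c)$, we get $\prod_{\tau=t_0+1}^t\gamma_\tau\ge\varepsilon^{1+1/\varepsilon}$. Multiplying the inequalities (7) now yields
$$-\sum_{\tau=t_0+1}^t\ln\Big(1-\frac{u_\tau}{X_\tau+\omega_\tau}\Big)\le\ln\frac{2r}{\varepsilon^2}+\Big(1+\frac1\varepsilon\Big)\ln\frac1\varepsilon=L+\Gamma.\tag{8}$$

Set $y=X_{t_0+1}$ and $z=X_{t+1}$, and let $u(x)=u_\tau$ on $[X_\tau,X_{\tau+1})$. These intervals have length $1/C$, so (5) gives the bound on $\int u$. The pointwise bounds on $u$ follow from (4) and (7). The integral inequalities in (a) and (b) follow from (8), since $\omega_\tau\le\min\{1,u_\tau\}$ and both integrands are nonincreasing in $x$ for fixed $u$.

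Period $t$ removes a request, so its new load exceeds $\theta$. By the observations after Algorithm 1, $z>x_t>1/2$ in both modes, and $z>1$ for unit weights in the integral mode. Finally, $Cz=t+1+\varepsilon c/(1+\varepsilon)$, and
$$y\le\varepsilon z+1/C+\varepsilon(1+\varepsilon)\le\varepsilon z+2\varepsilon\le5\varepsilon z.\qquad\square$$

### 4.2 A deterministic algorithm

Put
$$\ell(x)=\ln(1+1/x),\qquad\Lambda(z)=\int_0^z\ell(x)\,dx=(1+z)\ln(1+z)-z\ln z .$$
Note that $g(x,1)=\ell(x)$ and $\Lambda(1/2)=\kappa$. The adversary of Theorem 1 corresponds to $u\equiv1$ on $(0,1/2)$. The following lemma, proved in the appendix, shows that no other way of filling the knapsack needs substantially less growth in value.

**Lemma 4** *Let $z\ge1/2$ and $0<y\le5\varepsilon z$. Let $u$ be a step function on $[y,z)$ with $0\le u(x)<x+1$, $u(x)\le\max\{1,2x\}$ and $\int_y^zu\ge z-y$. Then*
$$\int_y^zg(x,u(x))\,dx\ge\kappa-\Lambda(10\varepsilon).$$
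*If $z\ge1$, the same holds with $1$ in place of $\kappa$.*

**Theorem 3** *For every $k$ and every finite $f$, there is a deterministic algorithm that does not use $T$ and has competitive ratio at most*
$$L/\kappa+O\big(1+\sqrt L\ln(2+L)\big).$$
*For unit weights, $L/\kappa$ can be replaced by $L$.*

*Proof* An algorithm designed for a larger fee keeps its guarantee under a smaller one. We may thus assume that $L$ exceeds any given absolute constant.

Run the integral mode with $\varepsilon=L^{-1/2}$ and $c=L/\kappa+K\sqrt L\ln L$. As long as $c\le2L$, we have $\Gamma=O(\sqrt L\ln L)$ and
$$C\big(\kappa-\Lambda(10\varepsilon)\big)\ge\kappa c-O(\sqrt L\ln L),$$
with constants independent of $K$. Choose $K$ large, and then $L$ large. This gives $C(\kappa-\Lambda(10\varepsilon))>L+\Gamma$, so no period is critical by Lemmas 3(a) and 4.

By Lemmas 1 and 2, the ratio is at most $(c+1)/(1-1/c)=c+O(1)$. For unit weights, replace $\kappa$ by $1$ throughout. □

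Using the better of this algorithm and the $(2T-1)$-competitive algorithm of Thielen et al. (2016) gives the deterministic upper bound in Table 1.

### 4.3 A randomized algorithm

**Algorithm 2: Randomized pricing algorithm.** Simulate the fractional mode of Algorithm 1. In period $t$:

1. Mark each $i\in S_t$ independently with probability $\xi_i$.
2. Remove each request in the knapsack that the simulation removes.
3. If all newly marked requests fit, accept them. Otherwise, accept nothing.

We need one elementary inequality. Let $\chi(a)=a-1-\ln a$ for $a\ge1$, and $\chi(a)=0$ for $a<1$. For $0\le u<X$ and $Y>0$,
$$-\ln(1-u/X)\ge u/Y-\chi(X/Y).\tag{9}$$
For $X\le Y$, this follows from $-\ln(1-u/X)\ge u/X$. For $X>Y$, apply $\ln a\le a-1$ to $a=(X-u)/Y$.

**Theorem 4** *For all $T$, $k$ and $f\in[0,\infty]$, there is a randomized algorithm with competitive ratio at most $H+O(1+H^{2/3})$.*

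*Proof* If $H$ is bounded, then so is $\min\{T,L\}$ by (1), and the deterministic bound suffices. So let $H$ be large, and run Algorithm 2 with
$$\varepsilon=H^{-1/3},\qquad c=(1+12\varepsilon)H .$$
By (1), we have $c\le T$ and $\varepsilon T\ge1$.

We first bound the removals of the simulation. If $f=\infty$, then $H=T/2$, and the total load stored up to period $t$ is at most
$$\sum_{\tau\le t}x_\tau\le t\Big(\frac{(1+\varepsilon)^2}{1+12\varepsilon}+\varepsilon\Big)\le(1-\varepsilon)t .$$
Thus nothing is ever removed.

Now let $f<\infty$, and suppose that some period is critical. Take $y$, $z$ and $u$ from Lemma 3. Then $\int_y^zu\ge(1-6\varepsilon)z$ and $Cz\le(1+2\varepsilon)T$. With $Y=(1-s)z$, we have
$$0\le\int_Y^z\chi(x/Y)\,dx=z\Big(\frac{s^2}{2(1-s)}-\psi(s)\Big)=\frac zT\Big(\frac H{1-s}-L\Big).$$
Lemma 3(b) and (9) give
$$L+\Gamma\ge\frac{C(1-6\varepsilon)}{1-s}-(1+2\varepsilon)\Big(\frac H{1-s}-L\Big)\ge L+\frac{C(1-6\varepsilon)-(1+2\varepsilon)H}{1-s}.$$
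The last numerator equals $(2\varepsilon+O(\varepsilon^2))H$, so $\Gamma\ge H^{2/3}$. This contradicts $\Gamma=O(H^{1/3}\ln H)$. Hence no period is critical, and Lemma 2 applies. In particular, the simulation never removes a request in the period of its arrival.

Next, we show that a marked request $i\in S_t$ is accepted with probability at least $1-3\varepsilon$. If $x_t\le1/2$, then $w(S_t)\le1$ by (4), and acceptance is certain. Otherwise, $t\ge c/3\ge\varepsilon^{-3}/3$. Let $Z$ be the total weight of the marked requests that the simulation holds after period $t$. If $Z\le t$, then all newly marked requests fit.

Conditional on $i$ being marked, $Z$ has mean at most $(1-\varepsilon)t+1$. Its variance is at most $t/4$, because only pivots have random marks. By Chebyshev's inequality,
$$\Pr[Z>t\mid i\text{ is marked}]\le\frac{t}{4(\varepsilon t-1)^2}\le\frac1{\varepsilon^2t}\le3\varepsilon .$$

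The expected accepted value is therefore at least $(1-3\varepsilon)A$. Only marked requests are removed, so the expected removed value is at most that of the simulation. The expected profit is at least $(1-3\varepsilon-1/c)A$. By Lemma 1, the ratio is at most $(1+O(\varepsilon))H$. □

## 5 Forbidden removal and free removal

The cases $f=\infty$ and $f=0$ are the models of Thielen et al. (2016). For the first, we can sharpen Theorems 2 and 4. The algorithm below uses the quantile rule of Alaei (2014).

**Theorem 5** *Let $f=\infty$ and $T\ge2$. For every $k$, there is a randomized algorithm with competitive ratio at most $\frac T2+1+\frac1{T-1}$. For $k\ge4T-2$, every randomized algorithm has competitive ratio at least $\frac T2+\frac34-\frac1{8T-4}$.*

*Proof* For the lower bound, let $M$ be large. Period $t<T$ offers $t$ requests of weight $k$ and value $M^t$. Period $T$ offers $2T-1$ requests of weight $\lfloor k/2\rfloor+1$ and value $M^T$, which fit together into capacity $Tk$.

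Let $n_t$ be the expected number of acceptances in period $t$. The sequence may stop after any period, so $c$-competitiveness requires $n_t\ge t/c-T/M$ for $t<T$, and $n_T\ge(2T-1)/c-T/M$. After $N\le T-1$ earlier acceptances, at most $2(T-N)-1$ requests of period $T$ fit. Hence $2\sum_{t<T}n_t+n_T\le2T-1$. Letting $M\to\infty$ gives $c\ge(T^2+T-1)/(2T-1)$, which is the stated bound.

For the upper bound, divide all weights by $k$, and put $c=T(T+1)/(2(T-1))$. In period $t$, compute a most valuable set $O_t$ of new requests of weight at most $t$, and process its members one by one. Let $U$ be the weight accepted so far. The algorithm can compute the distribution of $U$. It accepts the current request exactly when $U$ lies in the lowest $1/c$ of this distribution, breaking ties at random. Each member of $O_t$ is then accepted with probability $1/c$, so the expected profit is at least $\mathrm{OPT}/c$.

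For feasibility, we show that the support of $U$ always has diameter at most 1. Suppose that it lies in $[a,a+1]$, that the threshold is $q$, and that the current weight is $w\le1$. The new support lies in $[a+w,q+w]\cup[q,a+1]$, which again has diameter at most 1. After period $t\ge2$, we thus have
$$U\le\mathbb E[U]+1\le\frac{t(t+1)}{2c}+1\le t,$$
because $t(t+1)/(t-1)$ is nondecreasing on the integers $t\ge2$. After period 1, we have $U\le w(O_1)\le1$. □

**Theorem 6** *Let $\varphi=(1+\sqrt5)/2$ and $c<\varphi$. If $T$ is sufficiently large and $k$ is sufficiently large in terms of $T$ and $c$, then no deterministic algorithm is $c$-competitive, even for $f=0$.*

*Proof* Choose $q>1$ and $T$ with $\varphi/q>c$ and $\varphi(T-1)/T>c$, and choose $n$ with $q^n\ge2$. Put $\sigma_i=(T+1)^{n-i}-1$, and let $k>2\sigma_0$.

Period 1 offers requests $i=0,\dots,n$ of weight $k-\sigma_i$ and value $q^i$. At most one of them fits. Unless ALG takes one with $i\ge1$, the adversary stops with ratio at least 2. Otherwise, rescale the values so that the chosen request $i$ has value 1, and call it *large*.

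Each later period offers a *large* request of weight $k$ and value 1, and a *small* request of weight $\sigma_i+1$ and value $1/\varphi$. Since $\sigma_{i-1}\ge T(\sigma_i+1)$, OPT can take request $i-1$ and all later requests. After period $t$, therefore, $\mathrm{OPT}\ge1/q+(t-1)\varphi$.

ALG cannot hold $t$ large requests and a small one after period $t$. The adversary stops at the first $t$ at which ALG holds fewer than $t$ large requests. ALG then has profit at most $t-1+1/\varphi$, and the ratio is at least $\varphi/q$. If this never happens, ALG has profit $T$, and the ratio is at least $\varphi(T-1)/T$. □

## 6 Conclusion and future research

For weights at most $k$, proportional removal costs admit competitive ratios independent of the horizon. We determined the leading term of the optimal ratio as $\min\{T,f\}\to\infty$, for randomized algorithms with any $k$ and for deterministic algorithms with large $k$.

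The exact ratios for a fixed fee remain open, including $f=0$. So do the deterministic leading term for fixed $k$ and the true order of the error terms in Theorems 3 and 4. Without removal and for large $k$, the additive constant in the randomized ratio lies asymptotically between $3/4$ and $1$, and we do not know its value.

## Appendix: Proof of Lemma 4

Write $G=\int g(x,u(x))\,dx$. By the definition of $g$,
$$g(x,u)\ge\ln(x+1)-\ln(x+1-u).\tag{10}$$

If $z\le2$, extend $u$ by the value 1 on $(0,y)$. This preserves the pointwise bounds, gives $\int_0^zu\ge z$, and increases $G$ by $\Lambda(y)\le\Lambda(10\varepsilon)$. In Cases 1 and 2, we work with the extended function. It then suffices to show $G\ge\kappa$ and $G\ge1$, respectively.

**Case 1: $1/2\le z\le1$.** Put $\delta=z-1/2$ and $\beta=\int_0^z(u-1)^+$. Since $u(x)\le\max\{1,2x\}$, we have $\beta\le\delta^2$.

For $u\le1$, concavity gives $g(x,u)=\ln(1+u/x)\ge u\,\ell(x)$. For $u>1$, the derivative of $g$ with respect to $u$ is at least $1/x\ge1$. Thus
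$$g(x,u)\ge\min\{u,1\}\,\ell(x)+(u-1)^+ .$$
The function $\min\{u,1\}$ has integral at least $z-\beta$, and $\ell$ is positive and decreasing. Hence
$$G\ge\Lambda(z)-\Lambda(\beta)+\beta .$$
If $\beta=0$, we are done. Otherwise, use $\Lambda(\beta)=\ln(1+\beta)+\beta\ell(\beta)$ and the fact that $x\ell(x)$ is increasing to obtain
$$\Lambda(\beta)-\beta\le\delta^2\ln(1+\delta^{-2})\le0.81\,\delta .$$
The last step uses $\ln(1+w^2)\le0.81w$ for $w\ge2$. This holds at $w=2$, and the derivative of the left side is at most $0.8$ from there on. On the other hand, $\Lambda$ is concave, so
$$\Lambda(z)\ge\kappa+2\delta(\Lambda(1)-\kappa)=\kappa+\delta\ln\tfrac{64}{27}\ge\kappa+0.86\,\delta .$$
Therefore $G\ge\kappa$.

**Case 2: $1\le z\le2$.** The mean of $x+1-u(x)$ over $(0,z)$ is at most $z/2$. By (10) and Jensen's inequality,
$$G\ge(1+z)\ln(1+z)-z-z\ln(z/2)=\Lambda(z)-(1-\ln2)z .$$
The right side is concave in $z$. It equals $3\ln2-1>1$ at $z=1$ and $3\ln3-2>1$ at $z=2$. Hence $G\ge1$.

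**Case 3: $z>2$.** Put $Y=z-1/2>3/2$. Apply (10), then (9) with $X=x+1$, and use $\chi(a)\le(a-1)^2/2$ for $a\ge1$. This gives
$$G\ge\frac{z-y}{Y}-\frac{(3/2)^3}{6Y^2}=1+\frac1{2Y}-\frac9{16Y^2}-\frac yY\ge1-\frac yY .$$
Finally, $y/Y\le10\varepsilon\le\Lambda(10\varepsilon)$, because $10\varepsilon\le1/2$ and $\ell>1$ on $(0,1/2]$. □
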